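\documentclass[11pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bbethe}{\beta_{\text{Bethe}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Bethe Spin Glass Temperature Is the Convergence Threshold of
Sequential Belief Propagation at Large Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The standard convergence guarantees for Belief Propagation (BP) on
frustrated loopy graphs stop at the uniqueness threshold
$(K-1)\tanh\beta=1$, where $K$ is the connectivity. In simulations of
the Edwards-Anderson model, BP keeps converging until the Bethe spin
glass temperature, $(K-1)\tanh^2\beta=1$. We explain this by constructing
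a Lyapunov function for undamped BP with the spins updated in any fixed
cyclic order. For $K\ge23$ and $(K-1)\tanh^2\beta<1$, we prove convergence
from all initial messages on every Ising model with connectivity at most
$K$, couplings $|J_{ij}|\le1$ and arbitrary fields. For every $K\ge3$,
which includes the square lattice, the same inequality implies convergence
from a neighborhood of each local minimum of the Bethe free energy.
The threshold is exact. Just below the Bethe temperature, BP converges
from almost no initial condition on zero field fully frustrated lattices,
and on typical large samples of the zero field bond diluted $\pm J$ model,
in every dimension $D\ge2$. On general factor graphs with positive factors
we prove convergence under a bound on the sum of the squared interaction
strengths at each variable. This covers the Sherrington-Kirkpatrick model
for all $\beta<1$.
\end{abstract}

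\maketitle

\section{Introduction}

An Ising model on a finite graph consists of $N$ spins $s_i=\pm1$ with
energy
\[
\mathcal H(s)=-\sum_{\langle i,j\rangle}J_{ij}s_is_j-\sum_iH_is_i
\]
and probability proportional to $e^{-\beta\mathcal H}$. We say that it is
of \emph{class $K$} if $|J_{ij}|\le1$ and no spin has more than $K$
neighbors, where $K\ge3$. The Edwards-Anderson (EA) model with random
couplings $J_{ij}=\pm1$ on the $D$ dimensional lattice is of class $2D$.

Belief Propagation (BP) \cite{pearl} is the basic fast heuristic for the
marginals of such a model. Its fixed points are the stationary points of
the Bethe free energy \cite{yedidia}, but on a graph with loops the
iteration need not reach any of them. This has motivated slower, provably
convergent replacements \cite{yuille,HAK}.

The general convergence results for BP itself are those of Tatikonda and
Jordan \cite{TJ}, Ihler, Fisher and Willsky \cite{ihler}, and Mooij and
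Kappen \cite{MK07}. They show that the messages forget their initial
values, and so they apply only when the fixed point is unique. For models
of class $K$ with arbitrary fields they give
\begin{equation}
(K-1)\tanh\beta<1. \label{eq:uniq}
\end{equation}
Results beyond uniqueness use special structure. Koehler \cite{koehler}
treats ferromagnets with fields of one sign, by monotonicity. Bolthausen
\cite{bolthausen} treats a related iteration for the
Sherrington-Kirkpatrick (SK) model, with a prescribed initialization and
$N\to\infty$, using the independence of the Gaussian couplings.

Simulations point to a different threshold. Dom\'\i nguez,
Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo \cite{DLMRR} found that
on the 2D EA model BP stops converging very near $\beta=0.66$, whereas
(\ref{eq:uniq}) ends at $0.347$. They noted that this is the inverse
temperature $\Bbethe$ of the spin glass transition on the Bethe lattice
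\cite{thouless}, defined by
\begin{equation}
(K-1)\tanh^2\Bbethe=1. \label{eq:bethe}
\end{equation}
The usual derivation of (\ref{eq:bethe}) needs random signs and independent
incoming messages, and independence fails on a square lattice. There is,
however, a linear hint that neither assumption matters. The stability of
the paramagnetic solution is governed by a non-backtracking matrix
\cite{MK05,WF}, and the non-real eigenvalues of such matrices have modulus
at most $\sqrt{K-1}$ (see \cite{KS} for the unsigned case).

In this paper we prove nonlinear and global statements of this kind. They
all concern undamped BP, with the variables visited in an arbitrary but
fixed cyclic order. Sec.~\ref{sec:balance} computes the change of the Bethe
functional in one update. Sec.~\ref{sec:squares} deduces convergence on any
factor graph with positive factors, under a condition on the \emph{squares}
of the interaction strengths. Sec.~\ref{sec:global} contains the main
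result: for $K\ge23$ and $\beta<\Bbethe$, BP converges on every model of
class $K$, from every initial condition. For $K=4$ and $K=6$ the method
reaches $\beta=0.45$ and $\beta=0.39$, beyond (\ref{eq:uniq}) but short of
$\Bbethe$. Sec.~\ref{sec:local} shows that for every $K\ge3$ and
$\beta<\Bbethe$, BP converges when started near a minimum of the Bethe free
energy. Sec.~\ref{sec:sharp} proves that both thresholds are exact, with
examples that include typical zero field samples of the diluted EA model.
Sec.~\ref{sec:end} collects the results and says what remains open.

\section{Belief Propagation and the balance of one update}
\label{sec:balance}

We start with a general model
$P(s)\propto\prod_i\psi_i(s_i)\prod_\alpha\psi_\alpha(s_\alpha)$. The
variables take finitely many values and all the $\psi$ are strictly
positive. Each factor $\alpha$ contains $|\alpha|\ge2$ variables, and
variable $i$ belongs to $k_i\ge1$ factors. Given positive messages
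$\nu_{\alpha\to i}(s_i)$, put
\[
n_{i\to\alpha}=\psi_i\prod_{\alpha'\ni i,\ \alpha'\ne\alpha}\nu_{\alpha'\to i},
\qquad
b_i=\frac{\psi_i}{Z_i}\prod_{\alpha\ni i}\nu_{\alpha\to i},
\qquad
b_\alpha=\frac{\psi_\alpha}{Z_\alpha}\prod_{i\in\alpha}n_{i\to\alpha},
\]
where $Z_i$ and $Z_\alpha$ normalize the beliefs. We write $b_\alpha^i$ for
the marginal of $b_\alpha$ on $s_i$. To \emph{update} $i$ is to replace
every message pointing to $i$ by
\begin{equation}
\hat\nu_{\alpha\to i}(s_i)=\sum_{s_{\alpha\setminus i}}
\psi_\alpha(s_\alpha)\prod_{j\in\alpha\setminus i}n_{j\to\alpha}(s_j).
\label{eq:bp}
\end{equation}
Just after this update, $b_\alpha^i=b_i$ for all $\alpha\ni i$. A
\emph{sweep} updates every variable once. From now on, BP means repeating
sweeps in one fixed order.

Let $u$ be the vector of logarithms of the messages, each taken modulo an
additive constant. Let $u^n$ be its value after $n$ sweeps, and
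$r_n=|u^n-u^{n-1}|$. After the first sweep $u$ stays in a compact set that
depends only on the model. The Bethe functional in its usual message form,
\[
\Psi(u)=\sum_\alpha\log Z_\alpha-\sum_i(k_i-1)\log Z_i,
\]
is unchanged by rescaling a message, and is real analytic in $u$.

Consider an update of $i$. Let $b$ and $b'$ be the belief of $i$ before and
after it, and let $b_\alpha^i$ be taken before it. In terms of the
Kullback-Leibler divergence, define the \emph{step} $A\ge0$ and the
\emph{mismatches} $B_\alpha\ge0$ by
\[
A^2=\KL{b}{b'},\qquad B_\alpha^2=\KL{b}{b_\alpha^i}.
\]

\begin{lemma}\label{lem:balance}
The update satisfies $b'/b\propto\prod_{\alpha\ni i}(b_\alpha^i/b)$, and it
changes $\Psi$ by
\begin{equation}
\delta\Psi=A^2-\sum_{\alpha\ni i}B_\alpha^2. \label{eq:balance}
\end{equation}
The proportionality alone implies
\begin{equation}
\sum_{\alpha\ni i}\KL{b'}{b_\alpha^i}
=\sum_{\alpha\ni i}B_\alpha^2+(k_i-1)\KL{b'}{b}-A^2. \label{eq:three}
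\end{equation}
\end{lemma}

\begin{proof}
With the normalization (\ref{eq:bp}), the new constants satisfy
$Z_\alpha'=Z_i'$ for $\alpha\ni i$, and no other $Z$ changes. Hence
$e^{\delta\Psi}=Z_i'Z_i^{k_i-1}/\prod_{\alpha\ni i}Z_\alpha$. Multiplying
the relations
$b_\alpha^i/b=(\hat\nu_{\alpha\to i}/\nu_{\alpha\to i})Z_i/Z_\alpha$ gives,
for every value of $s_i$,
\[
\sum_{\alpha\ni i}\log\frac{b_\alpha^i}{b}-\log\frac{b'}{b}=\delta\Psi .
\]
The average of the left side under $b$ is (\ref{eq:balance}). Equating it
to the average under $b'$ gives (\ref{eq:three}).
\end{proof}

Thus steps lower the free energy $-\Psi$, and mismatches raise it. Every
mismatch is created by earlier updates of the neighbors. We keep track of
this with a term $E$, similar to a kinetic energy, such that $\cL=-\Psi+E$
obeys
\begin{equation}
\delta\cL\le-c\Bigl(A^2+\sum_{\alpha\ni i}B_\alpha^2\Bigr),
\qquad 0\le E_n\le Cr_n^2 .
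\label{eq:lyap}
\end{equation}
The first inequality is required at each update after the first sweep. In
the second, $E_n$ is the value after $n\ge2$ sweeps. Here and below $c,C$
are positive constants that may change from line to line.

\begin{lemma}\label{lem:loj}
(a) If (\ref{eq:lyap}) holds along a run of BP, the run converges to a
fixed point.

(b) Let $u^*$ be a fixed point. Suppose that (\ref{eq:lyap}), with uniform
constants, and $\cL_n\ge-\Psi(u^*)$ hold for all runs as long as they stay
in some neighborhood of $u^*$. Then for every neighborhood $U$ of $u^*$,
all runs started close enough to $u^*$ stay in $U$ and converge to a fixed
point.
\end{lemma}

\begin{proof}
We follow the standard argument for descent methods \cite{ABS}. On a
compact set, $B_\alpha$ is comparable to the change of the coordinate
$u_{\alpha\to i}$. Therefore
\begin{equation}
\cL_n-\cL_{n+1}\ge c\,r_{n+1}^2. \label{eq:descent}
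\end{equation}
The derivative of $\Psi$ in $u_{\alpha\to i}$ is
$\sum_{\alpha'\ni i,\,\alpha'\ne\alpha}(b_{\alpha'}^i-b_i)$. It vanishes
just after $i$ is updated, and in sweep $n$ this happens within distance
$r_n$ of $u^n$. So $|\nabla\Psi(u^n)|\le Cr_n$.

In case (a), $\cL$ is bounded below, so $r_n\to0$. Any accumulation point
$u^*$ is then a fixed point, and $\cL_n$ decreases to $-\Psi(u^*)$. In both
cases put $\ell_n=\cL_n+\Psi(u^*)\ge0$.

The inequality of {\L}ojasiewicz \cite{loj} for analytic functions gives
$a\in(0,1/2]$ such that $|\Psi-\Psi(u^*)|^{1-a}\le C|\nabla\Psi|$ in a
small ball around $u^*$. In case (b), we take the ball so small that a
sweep started in it stays in $U$ and in the neighborhood of the
hypothesis. If $u^n$ is in the ball, then $\ell_n^{1-a}\le Cr_n$. Unless
the run has already stopped, (\ref{eq:descent}) and the concavity of
$\ell^a$ give
\[
r_{n+1}^2\le Cr_n(\ell_n^a-\ell_{n+1}^a),
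\qquad\text{hence}\qquad
2r_{n+1}\le r_n+C(\ell_n^a-\ell_{n+1}^a).
\]
Summing, the distance traveled after sweep $n$, up to and including a first
exit from the ball, is at most $r_n+C\ell_n^a$. If $|u^n-u^*|$, $r_n$ and
$\ell_n$ are small enough, there is no exit and $\sum_kr_k<\infty$. This
happens for some large $n$ in case (a), and for $n=2$ in case (b).
\end{proof}

\section{A sum of squares condition on general factor graphs}
\label{sec:squares}

We measure the strength $\gamma_\alpha$ of a factor by its largest cross
ratio,
\[
e^{4\gamma_\alpha}=\max_{i\in\alpha}\ \max_{x,x',z,z'}
\frac{\psi_\alpha(x,z)\,\psi_\alpha(x',z')}
     {\psi_\alpha(x',z)\,\psi_\alpha(x,z')},
\]
where $x,x'$ are values of $s_i$ and $z,z'$ are values of
$s_{\alpha\setminus i}$. An Ising bond has $\gamma=\beta|J_{ij}|$. Put
$\kappa_\alpha=\gamma_\alpha e^{4\gamma_\alpha}$ and
$\theta_\alpha=(|\alpha|-1)\kappa_\alpha$.

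\begin{theorem}\label{thm:general}
Suppose that all $\theta_\alpha<1$ and that, for every variable $i$,
\begin{equation}
\sum_{\alpha\ni i}\Bigl(\frac{\theta_\alpha}{1-\theta_\alpha}\Bigr)^2<1.
\label{eq:squares}
\end{equation}
Then BP converges to a fixed point, for all $\psi_i$, all initial messages
and every fixed sweep order.
\end{theorem}

\begin{proof}
At an update of $i$, let $T_{\alpha i}=\sqrt2\,\|b_\alpha^i-b'\|_{\TV}$.
Pinsker's inequality $\mathrm{KL}\ge2\|\cdot\|_{\TV}^2$ gives
$T_{\alpha i}\le A+B_\alpha$.

We first bound the effect of this update on $\hat\nu_{\alpha\to j}$, for
another $j\in\alpha$. Let $Q(y|x)$ be the law of $s_j$ given $s_i=x$ under
$b_\alpha$. The update leaves $Q$ unchanged and multiplies
$\hat\nu_{\alpha\to j}$ by $Qb'/Qb_\alpha^i$, up to a constant. As a
function of $y$, the ratio $Q(y|x)/Q(y|x')$ is proportional to an average
over $z$ of $\psi_\alpha(x,z)/\psi_\alpha(x',z)$. So the cross ratios of
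$Q$ are at most $e^{4\gamma_\alpha}$. By normalization, so are the ratios
$Q(y|x)/Q(y|x')$.

For a law $\pi$ of $s_i$, put
$g_y(x)=Q(y|x)/(Q\pi)(y)\le e^{4\gamma_\alpha}$. The function
$\log(g_y/g_{y'})$ has oscillation (maximum minus minimum) at most
$4\gamma_\alpha$. Its maximum is nonnegative and its minimum nonpositive,
since $g_y$ and $g_{y'}$ both have mean one under $\pi$. Thus $g_y-g_{y'}$
has oscillation at most $4\kappa_\alpha$. Along
$\pi=b_\alpha^i+\lambda(b'-b_\alpha^i)$ we obtain
\[
\Bigl|\frac{\ud}{\ud\lambda}\log\frac{(Q\pi)(y)}{(Q\pi)(y')}\Bigr|
=\Bigl|\sum_x(b'-b_\alpha^i)(x)\,(g_y-g_{y'})(x)\Bigr|
\le\sqrt8\,\kappa_\alpha T_{\alpha i}.
\]
So the change in $\log\hat\nu_{\alpha\to j}$ has oscillation at most
$\sqrt8\,\kappa_\alpha T_{\alpha i}$.

Now $b_\alpha^j/b_j\propto\hat\nu_{\alpha\to j}/\nu_{\alpha\to j}$, and
between two updates of $j$ every other variable is updated once. By
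Hoeffding's lemma, $\KL{p}{q}$ is at most one eighth of the squared
oscillation of $\log(q/p)$. Hence the mismatch found at an update of $j$
satisfies
\begin{equation}
B_\alpha^2\le\kappa_\alpha^2
\Bigl(\sum_{i\in\alpha\setminus j}T_{\alpha i}\Bigr)^2
\le(|\alpha|-1)\kappa_\alpha^2\sum_{i\in\alpha\setminus j}T_{\alpha i}^2,
\label{eq:prop}
\end{equation}
where $T_{\alpha i}$ refers to the latest update of $i$.

Choose $\vartheta_\alpha\in(\theta_\alpha,1)$ that still satisfy
(\ref{eq:squares}), let $w_\alpha=1/(1-\vartheta_\alpha)$, and set
\[
E=\sum_\alpha w_\alpha(|\alpha|-1)\kappa_\alpha^2\sum_{(i,j)}T_{\alpha i}^2 .
\]
The inner sum runs over the ordered pairs in $\alpha$ for which $i$ was
updated more recently than $j$. Clearly $0\le E_n\le Cr_n^2$. An update of
$i$ removes from each $\alpha\ni i$ the pairs $(j,i)$, worth at least
$w_\alpha B_\alpha^2$ by (\ref{eq:prop}). It adds the pairs $(i,j)$, worth
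$w_\alpha\theta_\alpha^2T_{\alpha i}^2$. Using (\ref{eq:balance}) and
$T_{\alpha i}^2\le A^2/(1-\vartheta_\alpha)+B_\alpha^2/\vartheta_\alpha$,
we find
\[
\delta\cL\le
-\Bigl(1-\sum_{\alpha\ni i}\frac{\theta_\alpha^2}{(1-\vartheta_\alpha)^2}\Bigr)A^2
-\sum_{\alpha\ni i}w_\alpha
\Bigl(\vartheta_\alpha-\frac{\theta_\alpha^2}{\vartheta_\alpha}\Bigr)B_\alpha^2 .
\]
This is (\ref{eq:lyap}), and Lemma~\ref{lem:loj}(a) applies.
\end{proof}

For many weak Ising bonds, (\ref{eq:squares}) reduces to
$\beta^2\sum_jJ_{ij}^2<1$, whereas contraction requires roughly
$\beta\sum_j|J_{ij}|<1$. In the SK model the $J_{ij}$ are independent
centered Gaussians of variance $1/N$. In probability,
$\max|J_{ij}|\to0$ and $\max_i\sum_jJ_{ij}^2\to1$. So for every $\beta<1$,
with probability tending to one, BP converges simultaneously for all fields
and all initial messages. This stays true if an adversary changes the signs
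of the couplings. Theorem~\ref{thm:sharp} below, with $K\to\infty$, shows
that the constant $1$ on the right of (\ref{eq:squares}) cannot be raised.

\section{Convergence down to the Bethe temperature}
\label{sec:global}

For Ising models we can reach (\ref{eq:bethe}) exactly. Write
$t=\tanh\beta$. The factors are now the bonds $e$, and the Lyapunov
function is
\begin{equation}
\cL=-\Psi+w\sum_e\sum_{i\in e}\KL{b_i}{b_e^i}
\label{eq:L}
\end{equation}
with a constant $w>1$. Each divergence in the sum vanishes just after $i$
is updated, so $E_n\le Cr_n^2$.

We identify the law of a spin with its magnetization. At an update of $i$,
the laws $b$, $b'$ and $b_e^i$ become $m$, $m'$ and $m_e$, and the
proportionality in Lemma~\ref{lem:balance} reads
\begin{equation}
\artanh m'-\artanh m=\sum_{e\ni i}(\artanh m_e-\artanh m).
\label{eq:sum}
\end{equation}
Let $e=\langle i,j\rangle$. From the second sweep on, $j$ has been updated
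more recently than $i$, so $\KL{b_j}{b_e^j}$ vanishes before the update.
Call $N_e$ its value afterwards. Then
\[
\delta\cL=-A^2-(w-1)\sum_eB_e^2+w\sum_eN_e .
\]
Consequently (\ref{eq:lyap}) holds as soon as there are
$\tau,\Gamma>0$ with
\begin{equation}
\sum_eN_e\le\tau\Bigl(\sum_eB_e^2+\Gamma A^2\Bigr),
\qquad(1+\Gamma)\tau<1. \label{eq:goal}
\end{equation}
Indeed, any $w$ with $1/(1-\tau)<w<1/(\tau\Gamma)$ will do.

We prove (\ref{eq:goal}) by one estimate on a bond and one on a spin. Both
use the formula
\[
\KL{a}{z}=\int_a^z\frac{v-a}{1-v^2}\,\ud v .
\]
The bond estimate refines the strong data processing inequality
\cite{AG,ES}, which would give $N_e\le t^2\KL{m_e}{m'}$.

\begin{lemma}\label{lem:bond}
Let $t^2\le1/2$. Keep the law of $s_j$ given $s_i$ under $b_e$ fixed, and
let $\mu(v)$ be the magnetization of $j$ when that of $i$ is $v$. Then
\[
\frac{\mu'(v)^2}{1-\mu(v)^2}\le\frac{t^2}{(1-t^2v^2)^2}\le\frac{t^2}{1-v^2},
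\qquad
N_e\le\int_{m_e}^{m'}\frac{t^2\,(v-m_e)}{(1-t^2v^2)^2}\,\ud v .
\]
\end{lemma}

\begin{proof}
The bounds increase with $t$, and flipping $s_j$ changes the sign of
$J_{ij}$. So we may assume $\tanh\beta J_{ij}=t$. If $Y$ is the
magnetization of the normalized $n_{j\to e}$, then
\[
\mu(v)=\frac{(1-t^2)Y+t(1-Y^2)v}{1-t^2Y^2},
\qquad
\frac{\mu'^2}{1-\mu^2}=\frac{t^2(1-Y^2)}{(1-tvY)^2-t^2(v-tY)^2}.
\]
Put $\omega=t^2v^2\le t^2$. The last denominator exceeds
$(1-\omega)^2(1-Y^2)$ by
\[
(1-\omega)\omega-2(1-t^2)tvY+\bigl[1-t^2+(t^2-\omega)(1-t^2-\omega)\bigr]Y^2
\ge(1-t^2)(tv-Y)^2\ge0 .
\]
This proves the first inequality. The second follows from
$(1-t^2v^2)^2\ge1-2t^2v^2$. Finally $N_e=\KL{\mu(m_e)}{\mu(m')}$, and we
change variables in the integral, using that $\mu$ is affine.
\end{proof}

For $0\le\varepsilon\le1/4$ define
\[
G(a,z)=\int_a^z(v-a)(1+\varepsilon v^2)\,\ud v,
\qquad
\Gamma=\max\Bigl\{K-2,\ \frac{(9+\varepsilon)K}{10}\Bigr\}.
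\]

\begin{lemma}\label{lem:spin}
If $m$, $m'$ and at most $K$ numbers $m_e$ in $(-1,1)$ satisfy
(\ref{eq:sum}), then
\[
\sum_eG(m_e,m')\le\sum_e\KL{m}{m_e}+\Gamma\,\KL{m}{m'}.
\]
\end{lemma}

\begin{proof}
By adding terms with $m_e=m$ we may assume that there are exactly $K$ of
them. With $d=z-a$ and $M(a,z)=(a+2d/3)^2+d^2/18$, integration gives
\begin{equation}
G(a,z)=\frac{d^2}{2}\bigl(1+\varepsilon M(a,z)\bigr),\qquad
\KL{a}{z}\ge\frac{d^2}{2}\bigl(1+M(a,z)\bigr).
\label{eq:mom}
\end{equation}
Minimizing over $d$ gives $M(a,z)\ge a^2/9$. With $y=a+2d/3$ we also have
$4M(a,z)-M(z,a)=3y^2+\frac23yd+\frac1{18}d^2\ge0$. Therefore
\begin{equation}
G(z,a)\le\KL{a}{z}. \label{eq:reverse}
\end{equation}

\emph{Case $|m|\le|m'|$.} By symmetry assume $m'\ge|m|$. Then
\[
\KL{m}{m'}-\KL{m'}{m}=\int_m^{m'}\frac{2v-m-m'}{1-v^2}\,\ud v\ge0,
\]
as one sees by pairing points symmetric about $(m+m')/2\ge0$. By
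(\ref{eq:reverse}) and (\ref{eq:three}),
\[
\sum_eG(m_e,m')\le\sum_e\KL{m'}{m_e}\le\sum_e\KL{m}{m_e}+(K-2)\KL{m}{m'} .
\]

\emph{Case $|m'|<|m|$.} Assume $m>0$, and put
$g(z)=z+\varepsilon z^3/3$. Consider
\[
R_\lambda(z)=\KL{m}{z}-G(z,m)
+\lambda\bigl[(1-m^2)(\artanh z-\artanh m)-(z-m)\bigr].
\]
We claim that $R_\lambda\ge0$ for $0\le\lambda\le2g(m)$. Since $R_\lambda$
is affine in $\lambda$, it suffices to check the endpoints. At $\lambda=0$
the claim is (\ref{eq:reverse}). In general $R_\lambda(m)=0$ and
\[
(1-z^2)R_\lambda'(z)=(z-m)
\Bigl\{z^2-\frac\varepsilon3(1-z^2)(z^2+zm+m^2)+\lambda(z+m)\Bigr\}.
\]
At $\lambda=2g(m)$ we have $2\le\lambda/m\le13/6$. The expression in braces
is at least
\[
\frac{11}{12}z^2+\Bigl(\frac\lambda m-\frac1{12}\Bigr)(zm+m^2),
\]
which is nonnegative because $0<\lambda/m-1/12<11/3$. So $R_\lambda$ has
its minimum at $m$, and the claim follows.

Now take $\lambda=g(m)-g(m')\in[0,2g(m)]$. Since
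$\partial_zG(z,a)=g(z)-g(a)$,
\begin{align*}
G(z,m')&=G(m,m')+G(z,m)+\lambda(z-m)\\
&\le G(m,m')+\KL{m}{z}+\lambda(1-m^2)(\artanh z-\artanh m).
\end{align*}
We sum over $z=m_e$ and use (\ref{eq:sum}). Both $\lambda$ and
$\artanh m-\artanh m'$ are at least $m-m'>0$, so
\[
\sum_eG(m_e,m')\le\sum_e\KL{m}{m_e}+K\,G(m,m')-(1-m^2)(m-m')^2 .
\]
By (\ref{eq:mom}) it remains to show, for $M=M(m,m')$, that
\[
K(1+\varepsilon M)-2(1-m^2)\le\Gamma(1+M).
\]
As $\Gamma\ge\varepsilon K$, the worst case is $M=m^2/9$. The inequality is
then affine in $m^2$. At $m^2=0$ and $m^2=1$ it gives the two terms in the
definition of $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an Ising model of class $K$ with arbitrary fields. In each of the
following cases, BP converges to a fixed point for all initial messages and
every fixed sweep order:
\begin{itemize}
\item[(a)] $K\ge23$ and $(K-1)\tanh^2\beta<1$;
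\item[(b)] $K=4$ and $\beta\le0.45$, or $K=6$ and $\beta\le0.39$;
\item[(c)] $(1+\Gamma)\tau<1$ for some $\varepsilon\in[0,1/4]$, where
$\tau=\max\{t^2,\ \sinh^2(2\beta)/(4+4\varepsilon)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (c) we have $t^2<1/2$, because $\Gamma\ge1$. The inequality
\[
\frac{t^2}{(1-t^2v^2)^2}\le\tau(1+\varepsilon v^2)
\]
holds at $v^2=0$ and $v^2=1$, and in between by convexity in $v^2$. So
$N_e\le\tau G(m_e,m')$ by Lemma~\ref{lem:bond}. Lemma~\ref{lem:spin} gives
(\ref{eq:goal}), and Lemma~\ref{lem:loj}(a) gives convergence.

For (a) take $\varepsilon=1/8$. Since $73K/80\le K-2$, we have
$\Gamma=K-2$. Since $(1-t^2)^{-2}<(22/21)^2<9/8$, we have $\tau=t^2$. The
condition in (c) is then exactly $(K-1)t^2<1$.

For (b) take $\varepsilon=1/4$. For $K=4$ we get $1+\Gamma=4.7$ and
$\tau<0.211$. For $K=6$ we get $1+\Gamma=6.55$ and $\tau<0.149$.
\end{proof}

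Case (a) covers every sample of the EA model in dimension $D\ge12$, in any
field, at all temperatures above the Bethe one.

The proof also bounds the work needed to reach an approximate fixed point.
After the first sweep, each message is proportional to $e^{vs_i}$ with
$|v|\le\beta$. So $\cL$ ranges in an interval of length $CN$, with $C$
depending only on $K$ and $\beta$. By (\ref{eq:lyap}) and Pinsker's
inequality, one of the next $k$ sweeps satisfies
\[
\frac1N\sum_i\Bigl[(m'-m)^2+\sum_{e\ni i}(m_e-m)^2\Bigr]\le\frac Ck .
\]
A prescribed mean square residual therefore costs $O(N)$ operations.

Parallel updating is the same as sweeping the two layers of the bipartite
double cover, which is again of class $K$. Under the hypotheses of
Theorem~\ref{thm:main}, parallel BP thus converges to an orbit of period
one or two.

\section{Minima of the Bethe free energy at any connectivity}
\label{sec:local}

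The restriction $K\ge23$ comes only from large steps, for which the
divergence is far from symmetric. Near a fixed point it can be dropped.
The Bethe free energy of consistent beliefs $p=(p_e,p_i)$ is
\[
\beta F(p)=\sum_{e=\langle i,j\rangle}\sum_{s_i,s_j}
p_e\log\frac{p_e}{\psi_e\psi_i\psi_j}
-\sum_i(k_i-1)\sum_{s_i}p_i\log\frac{p_i}{\psi_i}.
\]
Its local minima are strictly positive and come from fixed points of BP
\cite{yedidia}. In general a minimum need not be stable under BP
\cite{heskes,WF}. We show that such an instability cannot occur above the
Bethe temperature, even at a degenerate minimum.

\begin{theorem}\label{thm:local}
Let $K\ge3$ and $(K-1)\tanh^2\beta<1$. Consider a model of class $K$, with
arbitrary fields and any fixed sweep order. Let $u^*$ be a fixed point
whose beliefs are a local minimum of $F$. For every neighborhood $U$ of
$u^*$, BP started close enough to $u^*$ stays in $U$ and converges to a
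fixed point. In particular, BP converges on a nonempty open set of initial
messages.
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $(1+\eta)^2(K-1)t^2<1$. Close to $u^*$, exchanging the
arguments of a divergence between two of $m,m',m_e$ changes it by a factor
of at most $1+\eta$. Lemma~\ref{lem:bond} gives
\[
N_e\le t^2\KL{m_e}{m'}\le(1+\eta)t^2\KL{m'}{m_e}.
\]
By (\ref{eq:three}), condition (\ref{eq:goal}) holds with
$\tau=(1+\eta)t^2$ and $\Gamma=(1+\eta)(K-1)-1$. Hence (\ref{eq:L})
satisfies (\ref{eq:lyap}) near $u^*$, with some $w>1/(1-t^2)$.

It remains to bound $\cL_n$ from below. Inserting the definitions of $b_e$
and $b_i$ gives, for all messages and all consistent $p$,
\begin{equation}
\beta F(p)=-\Psi+\sum_e\KL{p_e}{b_e}-\sum_i(k_i-1)\KL{p_i}{b_i}.
\label{eq:FPsi}
\end{equation}
At the end of a sweep, each bond $e=\langle i,j\rangle$ has $b_e^j=b_j$ at
its more recently updated end $j$. Let $d$ be the magnetization of $b_i$
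minus that of $b_e^i$. With averages under $b_e$, put
$\xi=s_i-\langle s_i|s_j\rangle$ and
\[
p_i=b_i,\qquad p_e=b_e\bigl(1+d\,\xi/\langle\xi^2\rangle\bigr).
\]
These beliefs are consistent, and they are close to those of $u^*$.

Let $v$ be the magnetization of $b_e^i$. The squared correlation
coefficient of $s_i$ and $s_j$ is $\mu'^2(1-v^2)/(1-\mu^2)$, which is at
most $t^2$ by Lemma~\ref{lem:bond}. So
$\langle\xi^2\rangle\ge(1-t^2)(1-v^2)$. As $u\to u^*$,
\[
\KL{p_e}{b_e}=(1+o(1))\frac{d^2}{2\langle\xi^2\rangle},
\qquad
\KL{b_i}{b_e^i}=(1+o(1))\frac{d^2}{2(1-v^2)}.
\]
Thus $\KL{p_e}{b_e}\le w\,\KL{b_i}{b_e^i}$ near $u^*$. By (\ref{eq:FPsi})
and local minimality, $\cL_n\ge\beta F(p)\ge-\Psi(u^*)$, and
Lemma~\ref{lem:loj}(b) applies. For the last assertion, take the global
minimum of $F$.
\end{proof}

These minima need not be paramagnetic. On a $K$-regular graph with
$J_{ij}=\pm1$ and no field, minimize $F$ over the bond correlations. Its
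Hessian in the magnetizations at zero is a positive multiple of
$[1+(K-1)t^2]I-tJ$, where $J$ is the matrix of couplings \cite{WF}. With
probability tending to one, a large EA sample contains a ferromagnetic box
of any prescribed size, so the top eigenvalue of $J$ tends to $K$. Now
\[
1+(K-1)t^2-Kt=(1-t)\bigl(1-(K-1)t\bigr)
\]
is negative for $(K-1)t>1$. Between the thresholds (\ref{eq:uniq}) and
(\ref{eq:bethe}), large samples therefore have magnetized minima, and by
Theorem~\ref{thm:local} BP converges to magnetized solutions from an open
set of initial messages. Such solutions were not observed in \cite{DLMRR}.

\section{Lack of convergence below the Bethe temperature}
\label{sec:sharp}

Throughout this section the fields vanish and $J_{ij}=\pm1$. Bonds with
zero coupling are deleted. Write
$\nu_{e\to i}\propto e^{u_{j\to i}s_i}$ and
$h_i=\sum_ju_{j\to i}$. The cavity fields are
$x_{i\to j}=h_i-u_{j\to i}$, and the update is
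\[
u_{j\to i}=J_{ij}f(x_{j\to i}),\qquad f(x)=\artanh(t\tanh x).
\]
We show first that the paramagnetic solution $u=0$ is unstable below the
Bethe temperature. We then show that frustration can leave BP with no other
fixed point.

\begin{lemma}\label{lem:unstable}
Suppose that all $k_i\ge2$ and that $\prod_i[(k_i-1)t^2]>1$. For any sweep
order, the initial messages from which BP converges to $u=0$ form a set of
Lebesgue measure zero.
\end{lemma}

\begin{proof}
Let there be $N_b\ge N$ bonds. On each bond keep only the cavity field that
will be read next. An update of $i$ replaces its $k_i$ incoming cavity
fields by $k_i$ outgoing ones. It first applies $\pm f$ to each, and then
the matrix with zeros on the diagonal and ones elsewhere, whose determinant
has modulus $k_i-1$. A sweep is therefore a local diffeomorphism of
$\mathbb R^{N_b}$. Its Jacobian determinant at zero has modulus
$t^{2N_b}\prod_i(k_i-1)$.

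In the linearized sweep, impose the $N$ linear conditions that each updated
$h_i$ vanishes. Every bond variable is then multiplied twice by
$-J_{ij}t$. So $t^2$ is an eigenvalue with multiplicity at least $N_b-N$.
The product of the remaining $N$ eigenvalues has modulus
$\prod_i[(k_i-1)t^2]>1$, so one of them lies outside the unit circle.

By the center-stable manifold theorem \cite{shub}, an orbit converging to
zero eventually lies in a fixed submanifold of positive codimension. The
union of the preimages of this submanifold is a null set. Finally, the
initial cavity fields are a surjective linear function of the initial
messages.
\end{proof}

\begin{lemma}\label{lem:unique}
For each $K\ge3$ there is $\beta_1>\Bbethe$ with the following property.
Suppose that a model of class $K$ satisfies
\begin{equation}
\sum_{\langle i,j\rangle}J_{ij}m_im_j
\le\rho\sum_{\langle i,j\rangle}\frac{m_i^2+m_j^2}{2}
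\quad\text{for all }m\in\mathbb R^N,\qquad\rho=\sqrt{2/K}.
\label{eq:frus}
\end{equation}
Then $u=0$ is its only fixed point for $\Bbethe\le\beta<\beta_1$.
\end{lemma}

\begin{proof}
Put $n=K-1$. We only use values of $t$ with $1<nt$ and $nt^3\le1$, which
include a neighborhood of $n^{-1/2}$. At a fixed point let
$m_i=\tanh h_i$, and for each bond set
\[
\Phi_e=m_i(Ku_{j\to i}-h_i)+m_j(Ku_{i\to j}-h_j),
\qquad m_\pm=\tfrac12(m_i\pm J_{ij}m_j).
\]
Then
\begin{equation}
\sum_e\Phi_e=\sum_i(K-k_i)m_ih_i\ge0. \label{eq:virial}
\end{equation}
We claim that $\Phi_e\le S_+m_+^2-S_-m_-^2$, where
\begin{align*}
S_+&=\max_{0\le q\le1}\frac{2(1+tq)}{1+t}
\sum_{k=0}^2\frac{nt^{2k+1}-1}{2k+1}\,q^k,\\
S_-&=\min_{0\le q\le1}\frac{2(1-tq)}{1-t}
\sum_{k=0}^2\frac{nt^{2k+1}+1}{2k+1}\,q^k .
\end{align*}
To prove this, flip $s_j$ if necessary so that $J_{ij}=1$. Write
$x=x_{i\to j}$, $y=x_{j\to i}$, $X=\tanh x$, $Y=\tanh y$ and $p=XY$. Then
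\[
m_\pm=\frac{(1\pm t)(X\pm Y)}{2(1+tp)},\qquad
\Phi_e=m_+W_+-m_-W_-,
\]
with $W_\pm=n[f(x)\pm f(y)]\mp(x\pm y)$. By the addition formula,
\begin{equation}
W_\pm=n\artanh\frac{t(X\pm Y)}{1\pm t^2p}\mp\artanh\frac{X\pm Y}{1\pm p}.
\label{eq:W}
\end{equation}
Each product $m_\pm W_\pm$ is even in $(x,y)$, so in bounding it we may
assume $m_\pm>0$. We also use
$a^{2k+1}+b^{2k+1}\ge(ab)^k(a+b)$ for $a,b\ge0$.

Consider $W_+$. If $p>0$, then $X,Y>0$ and
\[
W_+=\sum_{k\ge0}\frac{nt^{2k+1}-1}{2k+1}\,(X^{2k+1}+Y^{2k+1}).
\]
The coefficients with $k\ge1$ are nonpositive, which gives
$W_+\le S_+m_+$. If $p\le0$, the first argument in (\ref{eq:W}) is at most
$t$ times the second. All the nonlinear orders in the expansion of
(\ref{eq:W}) are then nonpositive, and
\[
\frac{W_+}{m_+}\le\frac{2(1+tp)}{1+t}
\Bigl[\frac{nt}{1+t^2p}-\frac1{1+p}\Bigr]
\le\frac{2(nt-1)}{1+t}\le S_+ .
\]

Consider $W_-$. If $p<0$, then $X>0>Y$ and
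\[
W_-=\sum_{k\ge0}\frac{nt^{2k+1}+1}{2k+1}\,(X^{2k+1}+|Y|^{2k+1})\ge S_-m_- .
\]
If $p\ge0$, the bound $\artanh z\ge z$ in (\ref{eq:W}) gives
$W_-/m_-\ge2(nt+1)/(1-t)\ge S_-$. This proves the claim.

We now evaluate $S_\pm$ at $nt^2=1$. Using $1-t^3\ge1-t$ and
$1+t^3\ge\frac34(1+t)$,
\begin{align*}
S_+&\le\frac{2(1-t)}{t(1+t)}\max_q\,(1+tq)
\Bigl(1-\frac{tq}3-\frac{tq^2}5\Bigr)
\le\frac{2(1-t)}{t(1+t)}\Bigl(1+\frac{28t}{60}\Bigr),\\
S_-&\ge\frac{2(1+t)}{t(1-t)}\min_q\,(1-tq)
\Bigl(1+\frac{tq}3+\frac{3tq^2}{20}\Bigr)
=\frac{2(1+t)}{t}\Bigl(1+\frac{29t}{60}\Bigr).
\end{align*}
In the first line we dropped the negative terms of order $t^2$. In the
second, the function decreases in $q$. Hence
\[
\frac{S_-}{S_+}>\frac{(1+t)^2}{1-t}\ge\frac{1+\rho}{1-\rho}.
\]
The last step is equivalent to $\rho\le t(3+t)/(2+t+t^2)$. Since
$\rho^2=2t^2/(1+t^2)$, it follows from the identity
\[
(3+t)^2(1+t^2)-2(2+t+t^2)^2=(1-t)^3(1+t).
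\]
By continuity, $S_-/S_+>(1+\rho)/(1-\rho)$ on some interval
$[\Bbethe,\beta_1)$. There the claim and (\ref{eq:frus}) give
\[
\sum_e\Phi_e\le\frac{(S_-+S_+)\rho-(S_--S_+)}{4}
\sum_{\langle i,j\rangle}(m_i^2+m_j^2),
\]
with a negative coefficient. By (\ref{eq:virial}) all the $m_i$ vanish. The
formula for $m_\pm$ then gives $X=Y=0$ on every bond.
\end{proof}

The fully frustrated couplings on $\mathbb Z^D$ \cite{DPTV} are
$J_{x,x+e_a}=(-1)^{x_1+\dots+x_{a-1}}$. They also make sense on a periodic
lattice of even side.

\begin{theorem}\label{thm:sharp}
Let $K\ge3$ and $\Bbethe<\beta<\beta_1$, with $\beta_1=\beta_1(K)$ as in
Lemma~\ref{lem:unique}. In the following zero field models of class $K$,
for every sweep order, BP converges only for a set of initial messages of
Lebesgue measure zero:
\begin{itemize}
\item[(a)] the fully frustrated hypercube $\{0,1\}^K$;
\item[(b)] for $K=2D$, the fully frustrated periodic lattice of even side
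at least $4$;
\item[(c)] for $K=2D$ and large $N$, with probability at least
$1-e^{-cN}$, the diluted EA model on a cube of $N$ sites. Here the
couplings are independent and identically distributed on $\{0,1,-1\}$, and
each value has positive probability.
\end{itemize}
\end{theorem}

\begin{proof}
On a unit cube of dimension $D$, the fully frustrated matrix satisfies
$J^2=DI$, because the two paths across each face have opposite signs. So
(\ref{eq:frus}) holds on that cube with $D^{-1/2}$ in place of $\rho$.
Taking the dimension equal to $K$, Lemmas~\ref{lem:unique} and
\ref{lem:unstable} give (a).

The bonds of $\mathbb Z^D$ are partitioned by the unit cubes
$2z+\{0,1\}^D$ and $2z+\{1,2\}^D$, with $z\in\mathbb Z^D$. Any union of
these cubes satisfies (\ref{eq:frus}) with $K=2D$. The same holds on the
periodic lattice, and this gives (b).

For (c), take the union of those cubes that lie in a box of side $\ell$.
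Its spins have degree $D\ge2$ or $2D$, and the fraction with degree $2D$
tends to one as $\ell\to\infty$. Since $(K-1)t^2>1$, both lemmas apply for
some fixed large $\ell$. Now divide the sample into a number of well
separated boxes proportional to $N$. Independently and with a fixed
positive probability, each box contains this pattern, with zero couplings
on all other bonds touching it. So some box does, with probability at least
$1-e^{-cN}$. BP runs autonomously on that component, where it fails to
converge for almost all initial messages.
\end{proof}

In (c) the dilution may be arbitrarily weak. Also, any $\beta>\Bbethe$ can
be brought into the interval $(\Bbethe,\beta_1)$ by scaling down the
couplings. So for every $\beta>\Bbethe$, class $K$ contains a model on
which BP almost never converges.

\section{Summary and Conclusions}
\label{sec:end}

We have shown that the Bethe spin glass temperature governs undamped
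sequential BP on graphs with any number of short loops, and with no
randomness in the couplings. The reason is the balance (\ref{eq:balance}).
An update lowers the free energy by its squared step and raises it by the
squared mismatches. In the sense of relative entropy, a mismatch crosses a
bond with a factor of at most $\tanh^2\beta$. Convergence thus depends on
squared couplings, while uniqueness depends on their first powers.

For $K\ge23$, BP converges on all models of class $K$, from all initial
conditions, when $\beta<\Bbethe$. For every $K\ge3$ it converges in that
range from a neighborhood of every Bethe minimum. Both statements fail for
every $\beta>\Bbethe$. On typical large zero field samples of the diluted
2D EA model, the set of convergent initial conditions contains an open set
for $\beta<0.658\ldots$, and it has measure zero just beyond that value.
This is the value observed for the undiluted model in \cite{DLMRR}. None of
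these results says that the limiting beliefs are accurate.

Some questions remain open. For $K<23$, and in particular on the square
lattice, we have not proved convergence from \emph{all} initial conditions
up to $\Bbethe$. For typical undiluted $\pm J$ samples below the Bethe
temperature, Lemma~\ref{lem:unstable} rules out generic convergence to the
paramagnetic solution, but not to other fixed points. We have not treated
damping, random update orders, or $\beta=\Bbethe$ itself. Finally,
\cite{DLMRR} reports that gauge fixed Generalized Belief Propagation also
stops converging close to an average case spin glass temperature, although
it is no longer paramagnetic there, and asks whether this is accidental.
For BP the corresponding coincidence is structural, and it holds around
magnetized solutions too. This suggests looking for a version of
(\ref{eq:L}) at the plaquette level.

\end{document}
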